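# On the Direction and Size of the Error of Clustered Resampling for Cross-Validated 1NN-Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belyaev (2005) proposed to assess the accuracy of the cross-validated confusion matrix of a $1NN$-classifier by resampling the connected components (NN-clusters) of the nearest-neighbor graph. We find what this method estimates. The distance is Euclidean, the class densities are fixed, continuous and positive on a convex feature space in $\mathbb R^d$, and the class proportions have positive limits.

For a diagonal entry the method is inconsistent unless $d=1$ and the posterior probability of the class is constant. For compact feature spaces we obtain its limit variance explicitly. On the diagonal this variance is never below the true one. The reason is a geometric inequality for Poisson points, which is an equality only on the line. The supremum of the ratio of the two variances is the mean size $\beta_d$ of the cluster containing a typical Poisson point, and $\beta_1=e^2-4$, $\beta_d\to(3e^2-1)/4$. Off the diagonal, with three or more classes, the ratio can be less than one in every dimension, but it is never less than $12-5\sqrt5>0.819$.

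**Key words:** nearest-neighbor classifiers, confusion matrix, cross-validation, clusters, resampling, Poisson process.

**AMS subject classification:** 62G09, 62H30, 62G20, 60D05

## 1 Introduction

A map produced by classifying remotely sensed data is usually reported with a confusion matrix. Its entries, the cross-classification (CC-) probabilities, depend on the training set. Their cross-validated (CV-) estimators are computed from the same set, and one needs to know how far the estimators can be from their random targets.

For nearest-neighbor (NN-) classifiers the terms of a CV-estimator are dependent. Belyaev (2005) observed in simulations that resampling single terms understates the deviations, and proposed to resample whole NN-clusters instead. Consistency was supported by arguments described there as heuristic and by two experiments on the line. We ask what the resampled deviations converge to. If the limit is wrong, does the method err on the safe side, and by how much?

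We answer these questions for the Euclidean distance and fixed continuous positive densities. With two different class distributions the method is never consistent. On a compact convex feature space it is conservative for every diagonal entry, and we find the exact range of its error there. Off the diagonal it can be over-optimistic, but a nominal 95% interval still has limiting coverage above 92%.

Rogers and Wagner (1978) and Devroye and Wagner (1979) bounded the mean squared deviation of the CV-estimator by removing two training points at a time, a device we also use. Bayle et al. (2020) proved normal limits for stable algorithms; see O'Connell and Speiser (2026) for a recent treatment of the variance of cross-validation. The normal limit for the true deviations, Theorem 3(a) below, is only a benchmark here and is obtained by known methods. Its variance has the form found by Esty (1983) for the Good–Turing estimator, and its proof is a fixed-sample relative of the Stein argument of Last, Molchanov and Schulte (2024).

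Probabilities of mutual and shared neighbors were studied by Schilling (1986). Häggström and Meester (1996) proved that Poisson NN-clusters are finite. Kozakova, Meester and Nanda (2006) estimated their diameters and path lengths, and found the limit law, as $d\to\infty$, of the number of steps from a point to the root of its cluster. We know of no earlier proof of the limit law of clustered resampling, of the inequality in Theorem 1, or of the limit in Theorem 2.

Section 2 describes the method. Section 3 treats the geometry of NN-clusters. The limit distributions are derived in Section 4 and compared in Section 5. Section 6 is a discussion.

## 2 Training sets and clustered resampling

Assumptions A1 and A2 hold throughout. Assumption A3 is used only where stated.

**Assumption A1.** *The training set $\mathbb T$ consists of $m$ independent points, of which $m_k$ have class $k\in\{1,\dots,k_0\}$ and density $f_k$. Here $k_0\ge2$, $m\to\infty$ and $m_k/m\to\pi_k>0$.*

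**Assumption A2.** *The feature space $\mathfrak X\subseteq\mathbb R^d$ is convex with nonempty interior, and the distance is Euclidean. The densities $f_k$ are fixed, continuous and positive on $\mathfrak X$.*

**Assumption A3.** *$\mathfrak X$ is compact.*

Fix a class $r$ and a nonempty set $S$ of other classes. Put $n=m_r$, and let $X_1,\dots,X_n$ be the training points of class $r$. Write $\mathbb T^i$ and $\mathbb T^{ij}$ for $\mathbb T$ without $X_i$ and without $X_i,X_j$. Let $h(x,\mathbb T)$ be the indicator that the point of $\mathbb T$ nearest to $x$ has its class in $S$. The CC-probability and its CV-estimator are
$$p(\mathbb T)=\int h(x,\mathbb T)f_r(x)\,dx,\qquad \hat p=\frac1n\sum_{i=1}^n h(X_i,\mathbb T^i).$$
The choice $S=\{s\}$ gives the entry $p_{rs}$. If $S$ contains all classes except $r$, we get $1-p_{rr}$ and speak of the *diagonal case*. With two classes this is the only case.

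**Definition 1.** *Draw an arrow from each point $y$ to its nearest neighbor $\nu(y)$. The connected components of this graph are the NN-clusters.*

Lengths decrease along a path of arrows through distinct points. Hence a finite cluster contains exactly one pair of points that are nearest to each other. We call both of them *roots*.

**Definition 2** (Belyaev, 2005). *Let $\mathcal C_1,\dots,\mathcal C_{n_0}$ be the clusters containing points of class $r$. Let $n_l$ be the number of such points in $\mathcal C_l$, and $w_l$ the number of them with $h(X_i,\mathbb T^i)=1$. Draw $J_1,\dots,J_{n_0}$ independently and uniformly from $\{1,\dots,n_0\}$, and put*
$$\hat p^\star=\sum_j w_{J_j}\Big/\sum_j n_{J_j}.$$

The method is *consistent* if the conditional law of $\sqrt n(\hat p^\star-\hat p)$ approaches, in probability, the law of $\sqrt n(\hat p-p(\mathbb T))$.

Let $q_k=\pi_kf_k/\sum_j\pi_jf_j$ be the posterior probabilities. For a point $X$ with density $f_r$ put
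$$a=q_r(X),\qquad b=\sum_{s\in S}q_s(X),\qquad \theta=\mathrm E\,b .$$
Then $a,b>0$ and $a+b\le1$, with equality in the diagonal case.

## 3 Characteristics of NN-clusters

We normalize volume so that the unit ball has volume one. The open ball with center $x$ and radius $R$ is $\mathcal B(x,R)$, and $B_t(x)=\mathcal B(x,t^{1/d})$ has volume $t$. The *volume of an arrow* is the $d$th power of its length.

Take a Poisson process of unit intensity with an added point $o$ at the origin. Let $I$ be the number of arrows into $o$, and $\mathcal C(o)$ the cluster of $o$. Four constants, depending only on $d$, will be needed:

- $\rho$ is the probability that $o$ is a root;
- $\tau$ is the probability that $o$ is a root and the two roots have the same second nearest neighbor;
- $\gamma=\mathrm E[I(I-1)]$;
- $\beta=\beta_d=\mathrm E\,\#\mathcal C(o)$.

We use the Mecke formula and the mass transport principle (Last and Penrose, 2017). They give $\mathrm EI=1$ and $\rho=1/\lambda$, where $\lambda$ is the volume of the union of two unit balls with centers at distance one. Half of either ball lies outside the other, so $3/2\le\lambda\le2$.

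Let $M$ be the size of a typical cluster, that is, $\#\mathcal C(o)$ given that $o$ is a root. Mass transport gives
$$\mathrm EM=2\lambda,\qquad \beta=\mathrm EM^2/\mathrm EM\ge \mathrm EM\ge3. \tag{1}$$

**Lemma 1.** *For every integer $\ell\ge1$ we have $\mathrm P(M>\ell^{d+1})\le12e^{-\ell/10}$. Under A3, the expected sum of the cubed sizes of the clusters of $\mathbb T$ is $O(m)$.*

*Proof.* Put $L=\ell^{d+1}$. A cluster with more than $L$ points contains a point $y$ of one of three kinds:

1. the arrow of $y$ has volume greater than $\ell/10$;
2. $y$ starts a path of $\ell$ arrows through distinct points, with decreasing volumes not exceeding $\ell/10$;
3. $B_{L/10}(y)$ contains at least $L$ other points.

Indeed, if the first two kinds are absent, the whole cluster lies within distance $(\ell-1)(\ell/10)^{1/d}$ of a root, and that root is of the third kind.

For a Poisson point the three probabilities are at most $e^{-\ell/10}$, $(\ell/10)^\ell/\ell!$ and $(L/10)^L/L!$. Each is at most $e^{-\ell/10}$. The intensity of clusters is $\rho/2\ge1/4$, and the first claim follows.

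Under A3, rescale $\mathbb T$ so that the maximum of its intensity $\sum_k m_kf_k$ is one. The second and third bounds remain valid. By convexity, a ball centered in $\mathfrak X$ with radius at most the diameter has a fixed fraction of its volume in $\mathfrak X$. So the first probability is at most $e^{-\alpha\ell/10}$, with $\alpha\in(0,1]$ independent of $m$. The expected number of clusters with more than $L$ points is then at most $3me^{-\alpha\ell/10}$, which gives the second claim. ∎

The next inequality decides the direction of the error of clustered resampling.

**Theorem 1.** *We have $\gamma\ge\tau$, with equality if and only if $d=1$.*

*Proof.* The number $\gamma$ is the mean number of ordered pairs of points whose common nearest neighbor is $o$. By mass transport, $\tau$ is the mean number of ordered pairs of roots of one cluster whose common second neighbor is $o$.

In both cases the two balls centered at the pair, with $o$ on their boundaries, must contain no further points. In the first case the pair is the longest side of the triangle it forms with $o$. In the second case it is the shortest side.

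Label the vertices of a triangle so that
$$u=|y-z|<v=|x-z|<w=|x-y| .$$
Lebesgue measure on triangles modulo translation does not depend on which vertex is put at the origin. Integrating over labeled triangles, the Mecke formula gives $\gamma=2\int e^{-F}$ and $\tau=2\int e^{-G}$, where
$$F=\operatorname{vol}\big(\mathcal B(x,v)\cup\mathcal B(y,u)\big),\qquad G=\operatorname{vol}\big(\mathcal B(z,v)\cup\mathcal B(y,w)\big).$$
Thus
$$F-v^d=\operatorname{vol}\big(\mathcal B(y,u)\setminus\mathcal B(x,v)\big),\qquad G-v^d=\operatorname{vol}\big(\mathcal B(y,w)\setminus\mathcal B(z,v)\big).$$

Slice the first set by spheres of radius $s$ about $x$, and the second by spheres of radius $s$ about $z$. In both cases $s$ runs over $(v,u+w)$. For such $s$ there is a nondegenerate triangle with sides $u,w,s$.

The first slice is a cap whose angular radius is the angle opposite $u$ in this triangle. The second is a cap whose angular radius is the angle opposite $w$. Since $u<w$, the first angle is smaller, and so $F<G$ for $d\ge2$. For $d=1$ both caps consist of one point, and $F=G$. ∎

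On the line $\rho=2/3$. Also $I=2$ with probability $1/4$, so $\gamma=\tau=1/2$.

The constant $\beta$ will measure the largest possible error.

**Theorem 2.** *We have $\beta_1=e^2-4\approx3.39$, and $\beta_d\to(3e^2-1)/4\approx5.29$ as $d\to\infty$. In particular, $\sup_d\beta_d<\infty$.*

*Proof.* On the line, a gap carries no arrow exactly when it exceeds both adjacent gaps. So the $j$th point to the right of $o$ is in $\mathcal C(o)$ exactly when $j+2$ independent gaps have no interior local maximum. This holds for $2^{j+1}$ of their orderings. Hence
$$\beta_1=1+2\sum_{j\ge1}\frac{2^{j+1}}{(j+2)!}=e^2-4 .$$

Now let $d\to\infty$ and put $\varepsilon=(\sqrt3/2)^d$. If two balls have volume $t$ and neither contains the center of the other, their intersection has volume at most $\varepsilon t$. This is because it lies in a ball about the midpoint with radius $\sqrt3/2$ times theirs. In particular $\lambda\to2$.

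*Growth of a cluster.* Given that $o$ is a root, with partner $o'$, the volume $t_0=|o'|^d$ is exponential with rate $\lambda$. Condition also on $o'$. The remaining points form a Poisson process $\eta$ outside $B_{t_0}(o)\cup B_{t_0}(o')$.

For $s>t_0$, let $\mathcal C_s$ consist of the points of the cluster whose arrows have volume less than $s$. Put $F_k(s)=\mathrm P(\#\mathcal C_s\ge k)$. A point $y$ joins at time $s$ when it lies on the boundary of $B_s(x)$ for some $x\in\mathcal C_s$ and $B_s(y)$ contains no other point. Inserting such a point does not change $\mathcal C_s$.

By the Mecke formula in polar coordinates, $F_{k+1}$ is absolutely continuous for $k\ge2$, and almost everywhere
$$F_{k+1}'(s)\le \mathrm E\Big[\mathrm I(\#\mathcal C_s=k)\sum_{x\in\mathcal C_s}\mu_{x,s}\{y: B_s(y)\text{ contains no point}\}\Big].$$
Here $\mu_{x,s}$ is the uniform distribution on the boundary of $B_s(x)$.

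Apply the Mecke formula to the $k-2$ points of $\mathcal C_s$ that are not roots. This fixes a $k$-point set $Z$ and leaves the event $E_Z$ that $\mathcal C_s=Z$ in the configuration $\eta\cup Z$. Put $A=\bigcup_{z\in Z}B_s(z)$.

Adding points outside $A$ preserves $E_Z$. Such points do not alter the arrows of $Z$, send no arrow of volume less than $s$ into $Z$, and redirect other arrows only to themselves.

If $B_s(y)$ misses $Z$, then $H=B_s(y)\setminus A$ has volume at least $s(1-k\varepsilon)$. Therefore
$$\mathrm P(E_Z,\ \eta\cap H=\emptyset)=e^{-\operatorname{vol}H}\,\mathrm P(\eta\setminus H\in E_Z)\le e^{-s(1-k\varepsilon)}\,\mathrm P(E_Z),$$
and we obtain
$$F_{k+1}'(s)\le k\,e^{-s(1-k\varepsilon)}\big(F_k(s)-F_{k+1}(s)\big). \tag{2}$$

Let $Y_u$ be a unit-rate Yule process started from two individuals. It is the sum of two independent geometric variables with mean $e^u$, and its tail probabilities satisfy $G_{k+1}'=k(G_k-G_{k+1})$. A time change and induction on $k$ in (2) show that, for $k\le K<1/\varepsilon$,
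$$\mathrm P(M\ge k\mid t_0)\le \mathrm P(Y_u\ge k),\qquad u=\frac{e^{-(1-K\varepsilon)t_0}}{1-K\varepsilon}. \tag{3}$$

*Uniform integrability.* Take $K=\lfloor1/(2\varepsilon)\rfloor$. Then $u\le2$, so $\mathrm P(M\ge k)\le Ce^{-ck}$ for $k\le K$, with absolute constants. Lemma 1 gives $\mathrm EM^4\le\exp(Cd\log d)$ for $d\ge2$. Since $K$ grows exponentially in $d$, the Cauchy–Schwarz inequality gives $\mathrm E[M^2;M\ge K]\to0$. Thus $M^2$ is uniformly integrable as $d\to\infty$.

*The limit.* Let $M_\infty=Y_U$, where $U$ is independent of $Y$ and has density $2u$ on $(0,1)$. Then
$$\mathrm EM_\infty=\int_0^1 4ue^u\,du=4,\qquad \mathrm EM_\infty^2=\int_0^12u(6e^{2u}-2e^u)\,du=3e^2-1 .$$
Taking $K=k$ in (3) gives $\limsup_d\mathrm P(M\ge k)\le\mathrm P(M_\infty\ge k)$ for each $k$. On the other hand, $\mathrm EM=2\lambda\to\mathrm EM_\infty$. With uniform integrability, this forces $\mathrm P(M\ge k)\to\mathrm P(M_\infty\ge k)$ for every $k$. Hence $\mathrm EM^2\to3e^2-1$, and (1) completes the proof. ∎

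## 4 Deviations of CV-estimators and their resampled copies

Define
$$\sigma^2=\theta(1-\theta)+\mathrm E\big[ab\{\rho b+\tau(1-b)\}\big], \tag{4}$$
$$\sigma_C^2=\sigma^2+\mathrm E\big[a\{(\beta-3)(b-\theta)^2+(\gamma-\tau)b(1-b)-2\theta(b-\theta)\}\big]. \tag{5}$$
Let $D$ be the number of clusters in which both roots have class $r$ and both roots have their second nearest neighbor in a class from $S$.

**Theorem 3.** *Assume A1 and A2.*

*(a) The law of $\sqrt n(\hat p-p(\mathbb T))$ converges to $\mathcal N(0,\sigma^2)$, and $\hat p(1-\hat p)+2D/n\to\sigma^2$ in probability.*

*(b) Under A3, the conditional law of $\sqrt n(\hat p^\star-\hat p)$ converges in probability to $\mathcal N(0,\sigma_C^2)$.*

*(c) Without A3, if this conditional law converges in probability to $\mathcal N(0,s^2)$, then $s^2\ge\sigma_C^2$.*

We use the local method of Penrose and Yukich (2003) in the following form.

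**Lemma 2.** *For each $n$ let $\xi_1,\dots,\xi_n$ be exchangeable, with $\mathrm E\xi_1^2$ bounded in $n$. If $(\xi_1,\xi_2)$ converges in law to two independent copies of $\xi$, then $n^{-1}\sum\xi_i\to\mathrm E\xi$ in $L^1$.*

*Proof.* After truncation at level $L$, the variance of the average tends to zero. Truncation changes the average by $O(1/L)$ in $L^1$. ∎

To apply the lemma, fix $X_1$ and $X_2$ at distinct interior points and magnify the training set about each of them by $m^{1/d}$. On bounded windows the two configurations converge in total variation to independent homogeneous Poisson processes. The classes in these processes are independent marks with probabilities $q_k(X_1)$ and $q_k(X_2)$, respectively.

In the limit, each of the following is almost surely determined by a bounded window: the cluster of the origin, the first two neighbors of each of its points, the Voronoi cell of the origin, and the first two neighbors of each location in that cell. So the convergence required in Lemma 2 holds for all quantities used below. In particular $\hat p\to\theta$.

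*Proof of (a).* Let $v_i$ be the $f_r$-mass of the Voronoi cell of $X_i$. Then $|p(\mathbb T)-p(\mathbb T^i)|\le v_i$ and $\sum v_i\le1$.

Following Stone (1977), cover space by finitely many cones with apex $X_i$ and angular diameter less than $60^\circ$. Each cone contains at most one point with an arrow to $X_i$. The mass of the part of the cell in each cone is stochastically at most the minimum of $n-1$ uniform variables. Hence in-degrees are bounded and $\mathrm E(nv_i)^2=O(1)$.

Put
$$u_i=h(X_i,\mathbb T^i)-p(\mathbb T^i),\qquad W=n(\hat p-p(\mathbb T)).$$
Then $\mathrm E[u_i\mid\mathbb T^i]=0$ and $|W-\sum u_i|\le1$. For $i\ne j$ put
$$g_{ij}=h(X_i,\mathbb T^i)-h(X_i,\mathbb T^{ij}),\qquad \bar g_{ij}=p(\mathbb T^i)-p(\mathbb T^{ij}).$$
The variable $u_i-(g_{ij}-\bar g_{ij})$ is a function of $\mathbb T^j$ and has conditional mean zero given $\mathbb T^i$. Expanding the product therefore gives
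$$\mathrm Eu_iu_j=\mathrm E\big[(g_{ij}-\bar g_{ij})(g_{ji}-\bar g_{ji})\big]=\mathrm Eg_{ij}g_{ji}+O(n^{-3/2}).$$
For the remainder we used that $g_{ij}\neq0$ requires $\nu(X_i)=X_j$, so that $\mathrm Eg_{ij}^2\le1/(n-1)$, and that $\mathrm E\bar g_{ij}^2=O(n^{-2})$.

Now $\sum_{i\ne j}g_{ij}g_{ji}=2D\le n$. Thus $\mathrm EW^2=O(n)$, which implies $p(\mathbb T)\to\theta$ and $\mathrm Eu_1^2\to\theta(1-\theta)$. By Lemma 2,
$$2D/n\to\mathrm E\big[a\{\tau b+(\rho-\tau)b^2\}\big]$$
in $L^1$. The two terms correspond to equal and to different second neighbors of the roots. This proves the second claim of (a), and also that $n^{-1}\mathrm E(\sum u_i)^2\to\sigma^2$.

Let $W^i$ be the statistic $W$ computed from $\mathbb T^i$, and put
$$\Delta_i=W-W^i=h(X_i,\mathbb T^i)-p(\mathbb T)+\sum_{j\ne i}g_{ji}-(n-1)\big(p(\mathbb T)-p(\mathbb T^i)\big).$$
We have $\mathrm E\Delta_i^2=O(1)$. By Lemma 2, $n^{-1}\sum u_i\Delta_i$ converges in $L^1$ to a constant. Since $\mathrm Eu_iW^i=0$, the constant is $\lim n^{-1}\mathrm E[W\sum u_i]=\sigma^2$.

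Let $Z=W/\sqrt n$ and $\phi(x)=e^{\mathrm itx}$. Using $\mathrm E[u_i\phi(W^i/\sqrt n)]=0$ and Taylor's formula, we get
$$\mathrm E[Z\phi(Z)]=\mathrm E\Big[\phi'(Z)\,\frac1n\sum_iu_i\Delta_i\Big]+O(n^{-1/2})=\sigma^2\,\mathrm E\phi'(Z)+o(1).$$
As $\mathrm EZ^2$ is bounded, the characteristic function $\chi$ of any subsequential limit satisfies $\chi'(t)=-\sigma^2t\chi(t)$. This proves (a). ∎

*Proof of (b).* Put $z_l=w_l-\hat pn_l$, so that $\sum z_l=0$ and
$$\hat p^\star-\hat p=\sum_jz_{J_j}\Big/\sum_jn_{J_j}. \tag{6}$$
By Lemma 1, $\sum n_l^2=O_p(n)$ and $\max n_l=O_p(n^{1/3})$. The denominator in (6) has conditional mean $n$ and conditional variance at most $\sum n_l^2$, so it equals $n(1+o_p(1))$. The numerator is a sum of conditionally independent centered terms of size $o_p(\sqrt n)$, with total variance $\sum z_l^2$. By Lindeberg's theorem it suffices to show that $n^{-1}\sum z_l^2\to\sigma_C^2$.

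Replacing $\hat p$ by $\theta$ changes $\sum z_l^2$ by $o_p(n)$. For any point $y$ put
$$e_y=\mathrm I(y\text{ has class }r)\,\big\{\mathrm I(\nu(y)\text{ has class in }S)-\theta\big\}.$$
Then
$$\sum_l(w_l-\theta n_l)^2=\sum_i\xi_i,\qquad \xi_i=e_{X_i}\sum_{y\in\mathcal C(X_i)}e_y .$$
Since $|\xi_i|\le\#\mathcal C(X_i)$, Lemma 1 bounds $\mathrm E\xi_i^2$. By Lemma 2, the average of the $\xi_i$ tends to $\mathrm E[e_o\sum_{y\in\mathcal C(o)}e_y]$, where $o$ has class $r$.

Given $(a,b)$, the marks are independent of the geometry. The points $y\in\mathcal C(o)$ fall into five types, whose mean numbers follow from mass transport.

| Position of $y$ | Mean number | Conditional mean of $e_oe_y$ |
|---|---|---|
| $y=o$ | $1$ | $(b-\theta)^2+b(1-b)$ |
| $\nu(o)=y$ and $\nu(y)=o$ | $\rho$ | $a\theta^2$ |
| exactly one of $\nu(o)=y$, $\nu(y)=o$ | $2(1-\rho)$ | $-a\theta(b-\theta)$ |
| $y\ne o$, $\nu(y)=\nu(o)$ | $\gamma$ | $a\{(b-\theta)^2+b(1-b)\}$ |
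| $o,\nu(o),y,\nu(y)$ distinct | $\beta-3+\rho-\gamma$ | $a(b-\theta)^2$ |

The first row has expectation $\theta(1-\theta)$. In the other rows the terms containing $\rho$ add up to $\rho ab^2$. The total is
$$\theta(1-\theta)+\mathrm E\big[a\{(\beta-3)(b-\theta)^2+\gamma b(1-b)-2\theta(b-\theta)+\rho b^2\}\big],$$
which equals (5). ∎

*Proof of (c).* Let $\Lambda_L=\{l:\#\mathcal C_l\le L\}$. Lemma 2, applied to bounded quantities, gives limits in probability
$$\frac{n_0}n\to c_0>0,\qquad \frac1n\sum_{l\in \Lambda_L}z_l^2\to V_L,\qquad \frac1n\sum_{l\notin \Lambda_L}n_l\to\delta_L .$$
Since $\beta<\infty$, dominated convergence and the table above give $V_L\to\sigma_C^2$ and $\delta_L\to0$ as $L\to\infty$.

It follows that $\max n_l=o_p(n)$, so the denominator in (6) is still $n(1+o_p(1))$. Hence $n^{-1/2}\sum_j z_{J_j}$ has the conditional limit $\mathcal N(0,s^2)$.

Let $\psi$ be the conditional characteristic function of $z_{J_1}/\sqrt n$. Keeping only the indices in $\Lambda_L$, for which $|z_l|\le L$, we obtain
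$$1-|\psi(t)|^2=\frac1{n_0^2}\sum_{l,l'}\Big(1-\cos\frac{t(z_l-z_{l'})}{\sqrt n}\Big)\ge\frac{(1-o(1))t^2}{nn_0^2}\Big(\#\Lambda_L\sum_{\Lambda_L}z_l^2-\Big(\sum_{\Lambda_L}z_l\Big)^2\Big).$$
Both $n_0-\#\Lambda_L$ and $|\sum_{\Lambda_L}z_l|$ are at most $n(\delta_L+o_p(1))$. Therefore
$$e^{-s^2t^2}=\lim|\psi(t)|^{2n_0}\le\exp\big(-t^2\{(1-\delta_L/c_0)V_L-\delta_L^2/c_0\}\big).$$
Letting $L\to\infty$ gives $s^2\ge\sigma_C^2$. ∎

## 5 Comparison of the variances and examples

**Theorem 4.** *Assume A1 and A2, and let $\sigma^2,\sigma_C^2$ be given by (4) and (5).*

*(i) In the diagonal case $\sigma_C^2\ge\sigma^2$, with equality if and only if $d=1$ and $q_r$ is constant.*

*(ii) In all cases*
$$12-5\sqrt5\le\sigma_C^2/\sigma^2<\beta_d .$$

*(iii) For every $d$, as the densities and class proportions vary, the ratio in the diagonal case comes arbitrarily close to every number in $[1,\beta_d]$. If $k_0\ge3$, there are densities and proportions for which an off-diagonal entry has $\sigma_C^2<\sigma^2$.*

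*Proof.* In the diagonal case $a=1-b$, so (5) becomes
$$\sigma_C^2-\sigma^2=(\beta-3)\,\mathrm E[a(b-\theta)^2]+(\gamma-\tau)\,\mathrm E[a^2b]+2\theta\operatorname{Var}b. \tag{7}$$
All three terms are nonnegative by (1) and Theorem 1. The second vanishes exactly when $d=1$. The third vanishes exactly when $q_r$ is constant, and then the first vanishes too. This proves (i).

For the upper bound in (ii), denote the first entry in the last column of the table by
$$V=(b-\theta)^2+b(1-b)=b(1-\theta)^2+(1-b)\theta^2 .$$
Since $a\le1-b$, both $a\theta^2$ and $a(b-\theta)^2$ are at most $V$. Hence so is $|a\theta(b-\theta)|$, their geometric mean. All entries in that column are thus at most $V$, and the mean numbers add up to $\beta$. It follows that $\sigma_C^2\le\beta\,\mathrm EV=\beta\theta(1-\theta)<\beta\sigma^2$.

For the lower bound, only the last term in (5) can be negative. The identity
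$$(1-\sqrt\theta)^2b-(1-b)(b-\theta)=(b-\sqrt\theta)^2$$
and $0<a\le1-b$ give $a(b-\theta)\le(1-\sqrt\theta)^2b$. With $x=\sqrt\theta$ we get
$$\frac{\sigma^2-\sigma_C^2}{\sigma^2}\le\frac{2\theta^2(1-\sqrt\theta)^2}{\theta(1-\theta)}=\frac{2x^2(1-x)}{1+x}\le5\sqrt5-11 .$$
The maximum is attained at $x=(\sqrt5-1)/2$. This proves (ii).

For (iii), fix $f_r$. Any continuous functions $q_k$ that are bounded away from zero and sum to one arise as posterior probabilities: take $\pi_kf_k$ proportional to $f_rq_k/q_r$. So the law of $(a,b)$ can approximate any two-point law on the segment $a+b=1$ in the diagonal case. For an off-diagonal entry with $k_0\ge3$, it can approximate any two-point law on the triangle $a,b\ge0$, $a+b\le1$. Formulas (4) and (5) are continuous in this law, so two examples suffice.

**Example 1.** Let $(a,b)=(0,1)$ with probability $\theta$, and $(a,b)=(1,0)$ otherwise. Then $\sigma^2=\theta(1-\theta)$ and
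$$\sigma_C^2/\sigma^2=1+(\beta-1)\theta .$$
This runs through $(1,\beta)$ as $\theta$ runs through $(0,1)$.

**Example 2.** Let $(a,b)=(1-t,t)$ with probability $\omega$, and $(a,b)=(0,0)$ otherwise. Then
$$\sigma_C^2-\sigma^2=\omega(1-t)\Big\{t^2(1-\omega)\big[(\beta-3)(1-\omega)-2\omega\big]+(\gamma-\tau)t(1-t)\Big\}.$$
Choose $\omega<1$ so that the square bracket is negative, and then choose $t$ close to one. The difference is then negative. ∎

On the line, Example 2 with $\omega=t=0.7$ gives the ratio $0.8836\ldots$ So the best universal constant in the lower bound of (ii) lies between $0.819$ and $0.884$.

Theorems 3 and 4 together answer our questions.

**Corollary.** *Under A1 and A2, clustered resampling is inconsistent for $p_{rr}$ unless $d=1$ and $q_r$ is constant. With two classes and $f_1\ne f_2$ it is inconsistent for every entry in every dimension. Under A3, the nominal 95% interval built from the quantiles of $\hat p^\star-\hat p$ has limiting coverage at least 95% for diagonal entries and above 92% for all entries.*

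Indeed, the limiting coverage is $2\Phi(z_{0.975}\,\sigma_C/\sigma)-1$, where $\Phi$ is the standard normal distribution function and $z_{0.975}$ its quantile. Part (ii) gives $\sigma_C/\sigma>0.905$.

## 6 Discussion

The heuristic argument in Belyaev (2005) replaces the random target $p(\mathbb T)$ by a constant in its formula (34). Resampling also treats the clusters as identically distributed, although their means vary over the feature space. Formula (5) gives the net error of the method.

The line, where both of Belyaev's experiments were made, is a special case. There the middle term of (7) vanishes by Theorem 1, and the coefficient $\beta_1-3\approx0.39$ of the first term is small. For $d\ge2$ the middle term is always positive, and the first coefficient tends to about $2.29$ as $d\to\infty$.

Belyaev's observation about resampling single terms is correct under A1 and A2. That method has limit variance $\theta(1-\theta)$, which by (4) is strictly less than $\sigma^2$. Theorem 3(a) shows that the missing part, $2D/n$, can be read from the clusters by looking only at their roots and the second neighbors of the roots.

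We have proved the exact resampling limit only for compact feature spaces. For normal densities, such as those of Belyaev's experiments, Theorem 3(c) gives inconsistency on the diagonal but does not identify the limit. The proof of Theorem 1 uses Euclidean spheres, and we do not know whether the inequality holds for other norms.

## References

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020) Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, **33**.

Belyaev, Yu.K. (2005) Application of clustered resampling methods in assessing accuracy of cross-validated estimators of cross-classification probabilities of nearest-neighbor classifiers. *Research Report 2005:1, Centre of Biostochastics, Swedish University of Agricultural Sciences.*

Devroye, L. and Wagner, T.J. (1979) Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory*, **25**, 202-207.

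Esty, W.W. (1983) A normal limit law for a nonparametric estimator of the coverage of a random sample. *Ann. Statist.*, **11**, 905-912.

Häggström, O. and Meester, R. (1996) Nearest neighbor and hard sphere models in continuum percolation. *Random Structures Algorithms*, **9**, 295-315.

Kozakova, I., Meester, R. and Nanda, S. (2006) The size of components in continuum nearest-neighbor graphs. *Ann. Probab.*, **34**, 528-538.

Last, G., Molchanov, I. and Schulte, M. (2024) Normal approximation of Kabanov–Skorohod integrals on Poisson spaces. *J. Theoret. Probab.*, **37**.

Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process.* Cambridge University Press.

O'Connell, N.S. and Speiser, J.L. (2026) A theory of cross-validation variance. *arXiv:2611.14463.*

Penrose, M.D. and Yukich, J.E. (2003) Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.*, **13**, 277-303.

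Rogers, W.H. and Wagner, T.J. (1978) A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, **6**, 506-514.

Schilling, M.F. (1986) Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Adv. Appl. Probab.*, **18**, 388-405.

Stone, C.J. (1977) Consistent nonparametric regression. *Ann. Statist.*, **5**, 595-620.
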